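# WORST-CASE BERRY–ESSEEN EXPONENTS FOR ASYMPTOTICALLY CONVEX M-ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bentkus, Bloznelis and Götze proved a Berry–Esseen bound of order $N^{-1/2}$ for M-estimators of a real parameter. They assume three moments of the score, regularity of its first two moments at the true parameter, and that convexity of the empirical criterion and consistency hold with probability $1-O(N^{-1/2})$. We show that the bound fails for a vector parameter. Under the same conditions, for locally Lipschitz criteria, the worst-case error is, up to logarithmic factors, $N^{-1/4}$ in dimension two and $N^{-1/6}$ in every fixed dimension $d\ge3$. As in their theorem, the model may depend on $N$. There is also a single model which meets the conditions and attains these orders for infinitely many $N$.

## 1. Introduction and Main Results

Let $X,X_1,\dots,X_N$ be independent with common distribution $F$. Let $f(x,t)$ be a jointly measurable function, where $t$ ranges over an open set $T\subset R^d$, and let $t_N$ be a measurable minimizer of

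$$Q_N(t)=N^{-1}\sum_{n=1}^N f(X_n,t).$$

We place the true parameter at the origin.

For $d=1$, Bentkus, Bloznelis and Götze (1997), cited below as BBG, bounded the error of the normal approximation for $\sqrt N\,t_N$ by an explicit multiple of $N^{-1/2}$. Their Theorem 1.1 has two unusual features. It imposes no condition on the increments of the score $f'(X,t)$. It also requires convexity only of $Q_N$, and only with high probability. The proof uses the order of the real line: $t_N<t$ is essentially the event $Q_N'(t)>0$. Our aim is to determine how much of the theorem survives in $R^d$.

Several bounds for vector parameters are known under other hypotheses. Paulauskas (1996) obtained the order $N^{-1/4}\ln^{3/4}N$ under stochastic differentiability conditions. Shao and Zhang (2022) obtained $N^{-1/2}$ for criteria with a Lipschitz Hessian, and $N^{-1/2+1/(2p-2)}$ for scores with a Lipschitz constant in $L_p$. Portnoy (2012) reached $N^{-1/2}$, up to logarithms, for regression quantiles. The general inequalities of Shao and Zhang (2022) and of Cai, Yang and Zhang (2026) involve the size of the linearization remainder. Under the conditions of BBG that remainder can be of order $(\ln N)^{-1/2}$, see Section 2.3, so these inequalities give no power of $N$ here. We know of no earlier result, positive or negative, under the conditions of BBG for $d\ge2$.

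We now state those conditions in $R^d$. Fix $q\ge3$ and $K\ge1$, and let $V=\{t:|t|<\delta\}\subset T$.

**Smoothness.** The functions $f(x,\cdot)$ are locally Lipschitz on $V$. For each $t\in V$, the function $f(x,\cdot)$ is differentiable at $t$ for $F$-almost all $x$, with gradient $f'(x,t)$. Write

$$L_1(t)=\mathbf E f'(X,t),\qquad L_2(t)=\mathbf E f'(X,t)f'(X,t)^\top,\qquad \Sigma=L_2(0).$$

We assume that $K^{-1}I\le\Sigma\le KI$ and that, for $t\in V$,

$$|L_1(t)-t|\le K|t|^2,\qquad |L_2(t)-\Sigma|\le K|t|,\qquad \mathbf E|f'(X,t)|^q\le K. \tag{1.1}$$

**Convexity.**

$$\mathbf P\{Q_N\text{ is convex on }V\}\ge1-KN^{-1/2}. \tag{1.2}$$

**Consistency.**

$$\mathbf P\{|t_N|\ge\delta\}\le KN^{-1/2}. \tag{1.3}$$

The choice $L_1'(0)=I$ is a normalization of the parameter. The Lipschitz assumption is our only addition, and no bound on the Lipschitz constants is required.

Let $b^2$ be the largest eigenvalue of $\Sigma$. Denote by $\mathcal M_N(d,q,K)$ the class of models $(f,F,t_N)$ which satisfy these conditions with some $\delta\ge6b\sqrt{\ln N/N}$. Put

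$$\Delta_N=\sup_{A}\big|\mathbf P\{\sqrt N\,t_N\in A\}-\Phi_\Sigma(A)\big|,$$

where $A$ runs over convex Borel sets and $\Phi_\Sigma$ is the centered normal law with covariance $\Sigma$. Let $\Delta_N^*\le\Delta_N$ be the same supremum over half-spaces. The theorem of BBG gives $\Delta_N\le c(K)N^{-1/2}$ on $\mathcal M_N(1,3,K)$. Define

$$\gamma=\frac14\quad\text{for } d=2,\qquad\qquad \gamma=\min\Big\{\frac14,\ \frac12-\frac1q\Big\}\quad\text{for } d\ge3 .$$

**Theorem 1.1.** *Let $d\ge2$ and $q\ge3$. There exist $K_0$ and $c>0$, depending only on $d$ and $q$, such that for every large $N$ some model in $\mathcal M_N(d,q,K_0)$ satisfies*

$$\Delta_N^*\ge c\,N^{-\gamma}\ln^{-2}N. \tag{1.4}$$

*In this model $f(x,\cdot)$ is infinitely differentiable, $L_1(t)=t$, and $Q_N$ is convex on $R^d$ with probability $1-O(N^{-8})$. If $d\ge3$ and $q\le4$, the covariance of $f'(X,t)$ does not depend on $t$.*

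The exponent in (1.4) cannot be lowered.

**Theorem 1.2.** *Let $d\ge2$, $q\ge3$ and $K\ge1$. There exists $c=c(d,q,K)$ such that, for $N\ge3$, every model in $\mathcal M_N(d,q,K)$ satisfies*

$$\Delta_N\le c\,N^{-\gamma}\ln^cN .$$

Thus, for $K\ge K_0$, the worst-case error has the following orders up to logarithmic factors, both for half-spaces and for convex sets. The first column is the result of BBG.

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| $q=3$ | $N^{-1/2}$ | $N^{-1/4}$ | $N^{-1/6}$ |
| $q\ge4$ | $N^{-1/2}$ | $N^{-1/4}$ | $N^{-1/4}$ |

The inequality of BBG is uniform over models, and they point out that $F$ may vary with $N$. Theorem 1.1 uses this freedom. The failure can also be seen in one model.

**Theorem 1.3.** *Let $d\ge2$ and $3\le q\le4$. There exist $K_0$, $c>0$ and one pair $(f,F)$ such that, for infinitely many $N$, the model belongs to $\mathcal M_N(d,q,K_0)$ and satisfies (1.4).*

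*Remark.* In our examples the individual functions $f(x,\cdot)$ are not all convex, and in Theorem 1.3 condition (1.2) is claimed only along the subsequence. We prove no lower bound for convex summands, or for a fixed model satisfying (1.2) for all $N$. The powers of the logarithm are not determined.

The examples turn the lattice effect of Esseen (1945) into a property of a sum of estimators. They use a circular version of Bernstein's example of dependent but pairwise independent variables.

The proof of Theorem 1.2 counts the roots of a regularized estimating equation. Formulas of this Kac–Rice type for estimators appear in Skovgaard (1990) and Jensen and Wood (1998). We borrow two further ideas. The first is that covariances between the first and second derivatives of a random field are Christoffel symbols, see Adler and Taylor (2007). The second is the mollification estimate of Constantin, E and Titi (1994), in the form used for isometric immersions by Conti, De Lellis and Székelyhidi (2012).

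Section 2 describes the examples and Section 3 proves the theorems. Two auxiliary lemmas and one calculation are deferred to Section 4.

## 2. Examples

Throughout, $\ell=\ln N$ and $N$ is large. Constants $c,c_1,\dots$ are positive, may change from line to line, and depend only on $d$, $q$ and $K$. In the examples they depend only on $d$ and $q$.

**2.1. Estimators with resonant phases.** Let $r=3$ if $d\ge3$ and $q\le4$, and let $r=2$ otherwise. Let $p=\ell/N$ if $q\le4$, and let $p=1$ if $q>4$. Put

$$w=N^{-\gamma},\qquad \lambda=Np,\qquad \kappa=(400\lambda\ell)^{-1/2}.$$

For $r=3$ let $\chi\equiv1$. For $r=2$ fix a smooth function $0\le\chi\le1$ which vanishes on $[-1,1]$ and equals $1$ outside $[-2,2]$.

An observation $X=(Z,\xi,\omega)$ has three independent parts:

- a standard normal vector $Z$ in $R^d$;
- a Bernoulli variable $\xi$ with mean $p$;
- angles $\omega_1,\dots,\omega_r$, uniformly distributed subject to $\omega_1+\dots+\omega_r=0$ modulo $2\pi$.

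Any $r-1$ of the angles are independent and uniform. With $u=\sqrt N\,t$, define

$$f(X,t)=\tfrac12|t-Z|^2+h(X,t),\qquad h(X,t)=-\xi\kappa w^2\sum_{j=1}^r\chi(u_j)\cos(u_j/w+\omega_j). \tag{2.1}$$

The criterion separates over coordinates. So each coordinate of $t_N$ is a one-dimensional M-estimator, and by BBG it is normal to within $O(N^{-1/2})$. The lower bound (1.4) will be proved for the *sum* of the first $r$ coordinates.

Informally, each of these coordinates of $\sqrt N\,t_N$ is attracted to a randomly shifted lattice of span $2\pi w$. The shifts tend to cancel in the sum. For $r=2$ the span is limited by the condition on $L_2$, which forces $w^2$ to be at most about $N^{-1/2}$. For $r=3$ the covariance does not see the resonance, and only the moment condition limits $w$.

**2.2. A single model.** Let $3\le q\le4$, and let $N_1<N_2<\cdots$ grow rapidly. An observation consists of $Z$ and of independent pairs $(\xi^{(k)},\omega^{(k)})$, $k\ge1$, where the $k$th pair is built as above with $N=N_k$. Write $h_k$ for the corresponding function in (2.1), and put

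$$f(X,t)=\tfrac12|t-Z|^2+\sum_kh_k(X,t). \tag{2.2}$$

Almost surely only finitely many $\xi^{(k)}$ are nonzero. We restrict the sample space to such observations.

**2.3. Monotone equations.** For $d=1$, convex criteria and monotone estimating equations are the same thing. For $d=2$, Theorem 1.2 has no counterpart for monotone equations.

**Proposition 2.1.** *Let $X$ be standard normal in $R^2$, let $O(\vartheta)$ be the rotation by the angle $\vartheta$, and let $\kappa=(2\ell)^{-1/2}$. Put $\psi(x,t)=t-O(\kappa\sqrt N\,t_1)x$, so that $\psi(X,t)-t$ is standard normal for every $t$. Then $\sum_n\psi(X_n,\cdot)$ is strictly monotone with probability at least $1-N^{-1}$, and its root $t_N$ satisfies*

$$\mathbf P\{t_{N,2}>0\}=\tfrac12+(1+o(1))(4\pi\ln N)^{-1/2}.$$

The first equation here involves only $t_1$. It defines a one-dimensional M-estimator which meets the conditions of BBG. With $\bar X=N^{-1/2}\sum X_n$, it satisfies $\sqrt N\,t_{N,1}=\bar X_1-\kappa\bar X_1\bar X_2+O_P(\kappa^2)$. This is the slow linearization mentioned in Section 1.

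## 3. Proofs

**Proof of Theorem 1.1.** Take the model (2.1) with $\delta=1$. Since $h'$ is centered and independent of $Z$,

$$L_1(t)=t,\qquad L_2(t)=I+tt^\top+\mathbf E\,h'h'^\top,\qquad |h'|\le c\,\xi\sqrt N\kappa w .$$

For $q>4$ the gradient $h'$ is bounded by $c$. For $q\le4$ we have $w\le N^{1/q-1/2}$, whence

$$\mathbf E|h'|^q\le c\,\ell^{1-q}. \tag{3.1}$$

If $r=3$, pairwise independence of the angles shows that $\mathbf E\,h'h'^\top$ is constant. If $r=2$, then $\mathbf E|h'|^2\le cN^{-1/2}/\ell$, and $h'=0$ for $|t|\le N^{-1/2}$. Hence in that case

$$\mathbf E|h'(X,t)|^2\le c|t|/\ell. \tag{3.2}$$

This proves (1.1), with $I\le\Sigma\le cI$.

Let $\bar Z=N^{-1/2}\sum_nZ_n$, and put

$$M_j=\sum_n\xi_ne^{i\omega_{nj}},\qquad g_j(s)=-\kappa w^2\chi(s)\operatorname{Re}\big(e^{is/w}M_j\big).$$

Up to a term not depending on $u$,

$$NQ_N(u/\sqrt N)=\tfrac12|u|^2-\langle u,\bar Z\rangle+\sum_{j\le r}(g_j+\tilde g_j)(u_j), \tag{3.3}$$

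with $\tilde g_j=0$. For use in Theorem 1.3, we argue under weaker assumptions:

- the family $(\tilde g_j)$ is independent of $(\bar Z,(M_j))$;
- the variables $\beta_j=\tilde g_j'(0)$ satisfy $\mathbf E\beta_j^2\le1$;
- with probability $1-O(N^{-8})$, (3.3) holds and $\sup|\tilde g_j''|\le w$.

Let $\mathcal E$ be the event that $\kappa|M_j|\le1/2$ and $\sup|\tilde g_j''|\le w$ for all $j$. Since $\lambda\ge\ell$, Bernstein's inequality gives $\mathbf P(\mathcal E^c)=O(N^{-8})$. On $\mathcal E$,

$$|g_j'|\le cw,\qquad g_j''(s)=Y_j(s)+O(w),\qquad\text{where } Y_j(s)=\kappa\chi(s)\operatorname{Re}\big(e^{is/w}M_j\big),$$

and $|Y_j|\le1/2$. So the right side of (3.3) has Hessian at least $I/4$, which gives (1.2). Its minimizer $\hat u$ satisfies $|\hat u|\le4(|\bar Z|+|\beta|+cw)$, which gives (1.3) by Chebyshev's inequality.

Let $\varphi$ be the standard normal density. Given the functions $g_j,\tilde g_j$, on $\mathcal E$, the vector $(\hat u_1,\dots,\hat u_r)$ has density

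$$\prod_{j\le r}\varphi\big(u_j+g_j'(u_j)+\tilde g_j'(u_j)\big)\big(1+g_j''(u_j)+\tilde g_j''(u_j)\big).$$

Here $g_j'(s)+\tilde g_j'(s)=\beta_j+O(w(1+|s|))$. Therefore this density is within $cw(1+|\beta|)$ in $L_1$ of $\prod_j\varphi(u_j+\beta_j)(1+Y_j(u_j))$. Since $|Y_j|\le N$ always, the event $\mathcal E^c$ contributes only $O(N^{-5})$ to the expectation of the last product.

Expand $\prod_j(1+Y_j)$ over the observations. A nonconstant term has nonzero mean only if it contains all $r$ angles of one observation. Hence, with $\sigma=u_1+\dots+u_r$,

$$\mathbf E\prod_{j\le r}\big(1+Y_j(u_j)\big)=1+\alpha\cos(\sigma/w)\prod_{j\le r}\chi(u_j),\qquad \alpha=2^{1-r}\lambda\kappa^r\ge c\,\ell^{-2}.$$

Thus the law of the first $r$ coordinates of $\sqrt N\,t_N$ is within $cw$ in total variation of the measure with density

$$\pi(u)\Big(1+\alpha\cos(\sigma/w)\prod_j\chi(u_j)\Big),\qquad \pi(u)=\mathbf E\prod_j\varphi(u_j+\beta_j).$$

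Test this law against $\psi(\sigma)=e^{-\sigma^2}\cos(\sigma/w)$. One integration by parts shows that the terms oscillating like $\cos(\sigma/w)$ or $\cos(2\sigma/w)$ contribute $O(w)$. What remains is

$$\frac\alpha2\int\pi(u)\,e^{-\sigma^2}\prod_j\chi(u_j)\,du\ \ge\ c\alpha,$$

because $|\beta|\le3$ with probability at least $2/3$. On the other hand, the mean of $\psi(\sigma)$ under $\Phi_\Sigma$ is $O(w)$. The two means differ by at most $\Delta_N^*\int|\psi'|\le c\Delta_N^*/w$. Hence $\Delta_N^*\ge c\alpha w$, which is (1.4). ∎

**Proof of Theorem 1.3.** Take the model (2.2) with $\delta=1$. Choose the sequence so that $N_1$ is large, $\ln N_k\ge8^k\ln N_1/8$, and

$$N_k\sum_{m>k}N_m^{-1}\ln N_m\le N_k^{-8}.$$

The gradients $h_k'$ are independent and centered. Summing the $q$th roots of (3.1), and for $r=2$ also the bounds (3.2), we obtain (1.1). We also obtain $\sum_k\mathbf E|h_k'|^2\le1$.

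Let $N=N_k$. With probability at least $1-N^{-8}$, all $\xi_n^{(m)}$ with $m>k$ and $n\le N$ vanish. Then (3.3) holds, where $g_j$ comes from $h_k$ and $\tilde g_j$ comes from $h_1,\dots,h_{k-1}$. The required independence and the bound $\mathbf E\beta_j^2\le1$ follow at once. Moreover,

$$\sup|\tilde g_j''|\le C_kN^{-1}\max_{m<k}\Big|\sum_{n\le N}\xi_n^{(m)}e^{i\omega_{nj}^{(m)}}\Big|,$$

where $C_k$ depends only on $N_1,\dots,N_{k-1}$. If $N_k$ is large enough, Hoeffding's inequality bounds the right side by $N^{-1/3}\le w$ with probability at least $1-N^{-8}$. The preceding proof now applies. ∎

**Proof of Theorem 1.2.** We may assume that $q\le4$ and that $N$ is large. Write $x\preceq y$, or $x=O^*(y)$, if $|x|\le c\,\ell^cy$. Put

$$\varepsilon=N^{-1/2},\qquad v=\varepsilon^{1-2/q}\ge\sqrt\varepsilon .$$

We prove $\Delta_N\preceq v$ for all $d\ge2$ in Part A, and $\Delta_N\preceq\sqrt\varepsilon$ for $d=2$ in Part B. Together these give the theorem.

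Let $R=b\sqrt\ell$, and let $B_a$ be the closed ball of radius $a$ about the origin. Rescale by setting

$$W(u)=NQ_N(\varepsilon u),\qquad \zeta_n(u)=\varepsilon f'(X_n,\varepsilon u),\qquad S=\sum_n\zeta_n,\qquad \hat u=t_N/\varepsilon .$$

Put $f'=0$ where the gradient does not exist. We omit the index $n$ for a generic summand, and superscripts denote coordinates. Matrix norms are operator norms. For $|u|<6R$, (1.1) gives

$$N\mathbf E\zeta=u+O^*(\varepsilon),\quad N\mathbf E\zeta\zeta^\top=\Sigma+O^*(\varepsilon),\quad N\mathbf E|\zeta|^3\le c\varepsilon,\quad N\mathbf E|\zeta|^q\le Kv^q. \tag{3.4}$$

Let $G$ be the event that $Q_N$ is convex on $V$ and $t_N\in V$. Then $\mathbf P(G^c)\le2K\varepsilon$.

We use the following standard facts. For (F1) and (F3), see Bhattacharya and Ranga Rao (1976).

**(F1)** Let $U$ be a sum of between $N/20$ and $N$ independent vectors $\eta_n$ with $N\operatorname{Cov}\eta_n\ge I/(2K)$ and $N\mathbf E|\eta_n|^3\le c\varepsilon$. Then $|\mathbf Ee^{i\langle\theta,U\rangle}|\le e^{-c_1|\theta|^2}$ for $|\theta|\le c_1/\varepsilon$. In this range the characteristic function differs from the normal one with the same mean and covariance by at most $c\varepsilon|\theta|^3e^{-c_1|\theta|^2}$. Esseen's concentration inequality then gives

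$$\sup_y\mathbf P\{|U-y|\le a\}\le ca^d,\qquad a\ge\varepsilon .$$

**(F2)** If in addition $|\mathbf EU|\le7R$ and $N\mathbf E|\eta_n|^2\le c$, then $\mathbf E(|U|-c\ell)_+\le c\varepsilon$. Indeed, the summands with $|\eta_n|>1$ contribute at most $c\varepsilon$ in $L_1$, and Bernstein's inequality applies to the rest. In particular, $\mathbf E|U|1_E\preceq\varepsilon$ whenever $\mathbf P(E)\preceq\varepsilon$.

**(F3)** If $A$ is convex and $0<a\le2$, the $a$-neighborhood of $\partial A$ has $\Phi_\Sigma$-measure at most $ca$. Its part in $B_{5R}$ has volume $O^*(a)$.

Fix a smooth radial probability density $\rho$ supported in $B_1$. Put $\rho_a(x)=a^{-d}\rho(x/a)$ and $[g]_a=g*\rho_a$. The next two lemmas are proved in Section 4.

**Lemma 3.1.** *If $Y_1,\dots,Y_N$ are i.i.d. vectors with $\mathbf E|\sum Y_n|\le a$, then $N\mathbf E\min\{|Y|^2,a|Y|\}\le ca^2$.*

**Lemma 3.2.** *Let $a=\varepsilon$ or $v\le a\le1$. Put $e_a=\varepsilon$ in the first case and $e_a=a^2$ in the second. For $s,s'\in B_{5R+2}$ with $|s-s'|\le2a$,*

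$$\mathbf E|S(s)-S(s')|\preceq a,\qquad N\mathbf E|\zeta(s)-\zeta(s')|^2\preceq e_a .$$

*Let $H_a=N\mathbf E[\zeta]_a[\zeta]_a^\top$. On $B_{5R+1}$,*

$$\mathbf E|D[S]_a|\preceq1,\qquad |H_a-\Sigma|\preceq e_a,\qquad |DH_a|\preceq e_a/a .$$

If $\eta$ is a smooth random *gradient* field and $H=N\mathbf E\eta\eta^\top$, the symmetry of $D\eta$ gives

$$2N\mathbf E\,\eta^k\partial_i\eta^j=\partial_iH_{jk}+\partial_jH_{ik}-\partial_kH_{ij}. \tag{3.5}$$

This applies to $[\zeta]_a$, since $f(x,\cdot)$ is locally Lipschitz.

In both parts we choose a scale $w\ge\sqrt\varepsilon$ and a Lipschitz function $\phi$ supported in $B_{5R}$. For a smooth field $U$ we then study

$$\mathcal I(U)=\int\phi(u)\,\rho_w(U(u))\det DU(u)\,du .$$

The Fourier transform satisfies $|\hat\rho_w(\theta)|\le c_m(1+w|\theta|)^{-m}$ for every $m$. Hence, for fixed $j$,

$$\int_{|\theta|>c_1/\varepsilon}|\theta|^j|\hat\rho_w(\theta)|\,d\theta\le c\varepsilon. \tag{3.6}$$

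Below $Z$ has law $\Phi_\Sigma$, and $Z'$ is independent of $Z$ with density $\rho_w$.

### Part A. The bound $\Delta_N\preceq v$

*Step 1. Truncation.* Take $w=v\ell^2$, and define

$$\bar\zeta=\zeta1\{|\zeta|\le v\},\qquad \eta=[\bar\zeta]_w,\qquad \tau=\big[\,|\zeta|1\{|\zeta|>v\}\big]_w,\qquad U=\sum_n\eta_n,\qquad U^\sharp=\sum_n\tau_n .$$

By (3.4), $N\mathbf E|\zeta|^j1\{|\zeta|>v\}\le Kv^j$ for $j=1,2$. Put $\eta'=[\zeta]_w-\eta$. On $B_{5R}$, for $j=1,2$,

$$|\eta|\le v,\quad |D\eta|\le c\ell^{-2},\quad N\mathbf E\tau\le Kv,\quad N\mathbf E|\eta'|^j\le cv^j,\quad N\mathbf E|D\eta'|^j\le c\ell^{-2j}. \tag{3.7}$$

We claim that convexity forces

$$N\mathbf E\langle D\eta\,e,e\rangle^2\le1.2/\ell\qquad\text{for every unit vector } e. \tag{3.8}$$

We use Kolmogorov's lower exponential bound (Stout 1974, Theorem 5.2.2). It concerns a sum of independent centered variables, each bounded by $m$, with total variance $s^2$. If $x\to\infty$ and $xm/s\to0$, the sum is below $-xs$ with probability at least $\exp\{-(1+o(1))x^2/2\}$.

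Let $Y_n=\langle D[\zeta_n]_w\,e,e\rangle$. Then $\sum Y_n\ge0$ on $G$. Also $N\mathbf EY=1+o(1)$ and $N\mathbf E|Y|^q\le c\ell^{-2q}$. So the event $\{\max|Y_n|\le\ell^{-2}\}$ has probability at least $c$.

Conditionally on this event, the $Y_n$ are i.i.d. and bounded. Their sum has mean $1+o(1)$ and variance $s^2\ge N\mathbf EY^2-c\ell^{-4}$, and it is negative with probability at most $c\varepsilon$. If $s^2\ge1.1/\ell$, Kolmogorov's bound with $x=\sqrt{0.95\,\ell}$ makes this probability at least $N^{-0.48}$, a contradiction. Hence $N\mathbf EY^2\le1.1/\ell+c\ell^{-4}$, and (3.8) follows from (3.7).

Since $D[\zeta]_w$ is symmetric, we also get $N\mathbf E|D[\zeta]_w|^2+N\mathbf E|D\eta|^2\le c$. Now use (3.5), (3.7), Lemma 3.2 with $a=w$, and the identity

$$[\zeta]_w\otimes D[\zeta]_w-\eta\otimes D\eta=\eta'\otimes D[\zeta]_w+\eta\otimes D\eta'.$$

They give, on $B_{5R}$,

$$\begin{gathered}N\mathbf E\eta=u+O^*(w),\qquad N\mathbf ED\eta=I+o(1),\qquad N\mathbf E|\eta|^3\le c\varepsilon,\\ N\mathbf E\eta\eta^\top=\Sigma+O^*(w),\qquad N\mathbf E\,\eta\otimes D\eta=O^*(w).\end{gathered} \tag{3.9}$$

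*Step 2. The field $U$ is strongly monotone near its roots.* Put

$$\Pi(u)=w^{-2}\sum_n\int\rho_w(z-u)\langle\bar\zeta_n(z),z-u\rangle\,dz,\qquad Y(s,s')=\frac{\langle U(s')-U(s),s'-s\rangle}{|s'-s|^2}.$$

We show that, for a suitable $1\le\Lambda\preceq1$, the following hold on an event $G_1$ with $\mathbf P(G_1^c)\preceq w$.

(a) $|U|$, $|DU|$ and $|\Pi|$ are at most $\Lambda$ on $B_{5R}$.

(b) $\langle U(u),u\rangle\ge R|u|$ for $|u|=4R$.

(c) $Y(s,s')\ge1/20$ whenever $s,s'\in B_{5R}$, $|U(s)|\le w$ and $|s'-s|\ge w$.

Each quantity in (a) is the norm of a sum of bounded i.i.d. terms, with mean and variance $O^*(1)$. For $\Pi$, the variance bound follows by subtracting $\bar\zeta_n(u)$ under the integral and using Lemma 3.2. These sums are $N^3$-Lipschitz in $u$. Bernstein's inequality on a grid of polynomial size therefore gives (a) with probability at least $1-N^{-4d}$.

For a fixed $u$ with $|u|=4R$, the variable $\langle U(u),u\rangle/|u|$ has mean $4R+o(1)$ and variance at most $b^2+o(1)$. By Bernstein's inequality it is below $2R$ with probability at most $N^{-1}$. Property (a) and a $\Lambda^{-1}$-net of the sphere give (b).

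For (c), we first show that for fixed $s\ne s'$,

$$\mathbf P\{|U(s)|\le2w,\ Y\le1/10\}\le cw^dN^{-1/4}. \tag{3.10}$$

Here $Y$ is either $Y(s,s')$ or $\langle DU(s)e,e\rangle$ for a fixed unit vector $e$. In both cases $Y$ is a sum of i.i.d. terms bounded by $c\ell^{-2}$. Its mean is $1+o(1)$, and by (3.8) its variance is at most $1.2/\ell$.

Split the sample into ten nearly equal blocks. Let $Y_{(j)}$ be the centered sum over the observations outside block $j$. Then $\sum_jY_{(j)}=9(Y-\mathbf EY)$, so $Y\le1/10$ implies $Y_{(j)}\le-0.8$ for some $j$. By Bernstein's inequality, each of these ten events has probability at most $N^{-1/4}$. Given the observations outside block $j$, (F1) bounds the probability of $|U(s)|\le2w$ by $cw^d$. This proves (3.10).

Take a $w/(1000\Lambda)$-net of $B_{5R}$ with $O^*(w^{-d})$ points $s_1$. For each $s_1$, use dyadic shells to choose $O^*(1)$ points $s_1'\in B_{5R}$ with the following property: every $s'\in B_{5R}$ with $|s'-s_1|\ge w/2$ lies within $|s'-s_1|/(1000\Lambda)$ of one of them. Under (a), passing from a pair $(s,s')$ as in (c) to the corresponding pair $(s_1,s_1')$ changes $Y$ by less than $1/20$, and $|U(s_1)|\le2w$. Since $N^{-1/4}\le w$, (3.10) gives (c).

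If $\det DU<0$, then $\langle DUe,e\rangle<0$ for some unit vector $e$. Under (a), apply (3.10) to a $(20\Lambda)^{-1}$-net of directions. When (a) fails, use the bound $\rho_w(U)|\det DU|\le cN^{2d}$. We obtain

$$\mathbf E\,\rho_w(U(u))\,(\det DU(u))_-\preceq w,\qquad u\in B_{5R}. \tag{3.11}$$

*Step 3. Comparison of $\hat u$ with the roots of $U$.* On $G_1$, property (b) and Brouwer's theorem give, for each $|y|\le w$, a point $s_y\in B_{4R}$ with $U(s_y)=y$. By (c), $|s_y-s_0|\le20w$.

Let $A$ be a convex set or the complement of one. We claim that the event

$$G\cap G_1\cap\{\hat u\in A,\ \operatorname{dist}(s_0,A)>40\Lambda w\} \tag{3.12}$$

has probability $O^*(w)$.

Suppose it occurs. Let $a$ be the largest of $1,\frac12,\frac14,\dots$ not exceeding $|\hat u-s_0|$, so that $a>20\Lambda w$. Let $e$ be the unit vector from $s_0$ towards $\hat u$. Let $\mathcal B$ be the ball with center $u_*=s_0+ae/2$ and radius $a/(1000\Lambda)$.

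By (c), $\langle U(u_*),e\rangle\ge a/40$. By (a), it follows that for $u\in\mathcal B$,

$$|U(u)|\le\Lambda a,\qquad \langle U(u),\hat u-u\rangle\ge\frac a{50}|\hat u-u|,\qquad |\hat u-u|\ge\frac a4 .$$

On $G$, convexity gives $\langle S(z),\hat u-z\rangle\le0$ for almost all $z\in B_{5R+1}$. Averaging against $\rho_w(z-u)$, we get

$$\langle U(u),\hat u-u\rangle\le\Lambda w^2+U^\sharp(u)\big(|\hat u-u|+w\big).$$

Hence $U^\sharp\ge a/200$ on $\mathcal B$.

The ball $\mathcal B$ lies in a nonrandom set $\Omega_a\subset B_{5R}$ of volume $O^*(a)$. For $a=1$ take $\Omega_a=B_{5R}$. For $a<1$ take the points of $B_{5R}$ within $2a$ of $\partial A$; this works because the segment from $s_0$ to $\hat u$ meets $\partial A$.

By Markov's inequality, and (F1) for the remaining $N-1$ summands,

$$\mathbf P\{|U(u)|\le\Lambda a,\ U^\sharp(u)\ge a/200\}\le\frac{200}{a}\,N\mathbf E\,\tau_1(u)1\{|U(u)|\le\Lambda a\}\preceq v\,a^{d-1}.$$

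Integrate over $\Omega_a$, divide by the volume of $\mathcal B$, and sum over the $O(\ell)$ possible values of $a$. This proves the claim.

Choose $0\le\phi\le1$ as follows. It equals $1$ at the points of $B_{4R}$ within $60\Lambda w$ of $A$. It vanishes outside $B_{5R}$ and at distance more than $120\Lambda w$ from $A$. By (F3), we can also arrange that $\int|\nabla\phi|\preceq1$.

Outside an event of probability $O^*(w)$, the relation $\hat u\in A$ implies $\phi(s_y)=1$ for all $|y|\le w$. The area formula then gives $\int\phi\,\rho_w(U)|\det DU|\ge1$. By (3.11),

$$\mathbf P\{\hat u\in A\}\le\mathbf E\,\mathcal I(U)+O^*(w). \tag{3.13}$$

*Step 4. Replacement of the summands.* We replace the $\eta_n$, one at a time, by $\eta_n^*(u)=u/N+\varepsilon Z_n$, where the $Z_n$ are independent copies of $Z$. Let $U'$ be the sum of the other $N-1$ terms at some stage, and put $U_x=U'+x\eta$. The columns of the adjugate $\operatorname{adj}DU_x$ are divergence free, so

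$$\partial_x\big(\rho_w(U_x)\det DU_x\big)=\operatorname{div}\big(\rho_w(U_x)\operatorname{adj}(DU_x)\,\eta\big).$$

Consequently

$$\mathbf E\,\mathcal I(U'+\eta)-\mathbf E\,\mathcal I(U')=-\int_0^1\!\!\int\big\langle\nabla\phi,\ \mathbf E\,\Xi_u(x\eta,xD\eta)\,\eta\big\rangle\,du\,dx, \tag{3.14}$$

where $\Xi_u(y,M)=\mathbf E\,\rho_w(U'(u)+y)\operatorname{adj}(DU'(u)+M)$. The same formula holds for $\eta^*$.

For $|M|\le1$, the function $\Xi_u$ and its derivatives of order at most two are bounded by $c$. To see this, consider $\mathbf E\,e^{i\langle\theta,U'\rangle}P$, where $P$ is a monomial of degree less than $d$ in the entries of $DU'$. Expand $P$ over the summands. A summand occurring once in a term gives a factor bounded by

$$|\mathbf ED\eta|+|\theta|\,\mathbf E|\eta||D\eta|\le c(1+|\theta|)/N .$$

A summand occurring more often gives a factor bounded by $\mathbf E|D\eta|^2\le c/N$. The same bounds hold for $\eta^*$. By (F1), the other summands give a factor at most $e^{-c_1|\theta|^2}$ for $|\theta|\le c_1/\varepsilon$, and always at most $1$. Fourier inversion and (3.6) prove the assertion.

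Expand $\Xi_u$ in (3.14) to first order at the origin. The main terms involve only $\mathbf E\eta$, $\mathbf E\eta\eta^\top$ and $\mathbf E\,\eta\otimes D\eta$. By (3.9), these agree with the corresponding moments of $\eta^*$ to within $O^*(w/N)$. The remainder is at most

$$c\,\mathbf E|\eta|\big(|\eta|^2+|D\eta|^2\big)\le c(\varepsilon+v)/N,$$

and similarly for $\eta^*$. Each replacement thus costs $O^*(w/N)$. The final field has the law of $u+Z$, and so

$$\mathbf E\,\mathcal I(U)=\mathbf E\,\phi(Z'-Z)+O^*(w)\le\Phi_\Sigma(A)+O^*(w).$$

Combine this with (3.13), for a convex set and for its complement. Part A follows.

### Part B. The bound $\Delta_N\preceq\sqrt\varepsilon$ for $d=2$

Here we use only three moments, and we take $w=\ell\sqrt\varepsilon$.

*Step 1. Removal of strongly concave observations.* By Lemma 3.2, there is $1\le\Lambda\preceq1$ with $\mathbf E|D[S]_\varepsilon|\le\Lambda$ on $B_{5R}$. By Jensen's inequality, every subsum of the matrices $D[\zeta_n]_\varepsilon$ has expected norm at most $2\Lambda$.

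Call an observation $x$ *exceptional* if its matrix $D[\zeta]_\varepsilon$ has an eigenvalue below $-4\Lambda$ at some point $u(x)\in B_{5R}$. We may choose $u(x)$ measurably from a countable dense set. Let $\pi_0$ be the probability of being exceptional.

Let $E_n$ be the event that $X_n$ is exceptional and that the sum of the other matrices has norm at most $4\Lambda$ at $u(X_n)$. Then $E_n\subset G^c$ and $\mathbf P(E_n)\ge\pi_0/2$. Also $\mathbf P(E_n\cap E_m)\le\pi_0^2$ for $n\ne m$. The second moment inequality gives

$$2K\varepsilon\ge\frac{N\pi_0}{4(1+N\pi_0)},\qquad\text{so that}\qquad N\pi_0\le c\varepsilon .$$

Put $\eta_n=[\zeta_n]_\varepsilon1\{X_n\text{ is not exceptional}\}$ and $U=\sum\eta_n$. The $\eta_n$ are gradient fields. By Hölder's inequality, the exceptional observations contribute at most $c\varepsilon$ to $N\mathbf E|\zeta|$ and to $N\mathbf E|\zeta|^2$. Hence they contribute at most $c$ to $N\mathbf E|D[\zeta]_\varepsilon|$.

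Write $m=N\mathbf E\eta$ and $H=N\mathbf E\eta\eta^\top$. Lemmas 3.1 and 3.2 give, on $B_{5R}$,

$$\begin{gathered}m=u+O^*(\varepsilon),\qquad H=\Sigma+O^*(\varepsilon),\qquad N\mathbf E|\eta|^3\le c\varepsilon,\qquad |Dm|\le c\Lambda,\\ D\eta\ge-4\Lambda I,\qquad N\mathbf E\min\{|D\eta|^2,\Lambda|D\eta|\}\le c\Lambda^2 .\end{gathered} \tag{3.15}$$

All subsums of the $D\eta_n$ have expected norm $O^*(1)$. Split $DU$ into two half-sample sums, and for each of them apply (F1) to the other half of $U$. This yields

$$\mathbf E|DU|\,1\{|U|\le a\}\preceq a^2,\qquad a\ge\varepsilon. \tag{3.16}$$

On $G$, suppose that $|S(u)|=a$ at a point $u\in B_{5R+1}$ where all summands are differentiable. By monotonicity, $|S|\ge a/3$ almost everywhere on the disc of radius $1/4$ about $u+S(u)/(2a)$. Apply (F2) and Markov's inequality to $\int_{B_{5R+2}}(|S|-c\ell)_+$. It follows that $W$ is $c\ell$-Lipschitz on $B_{5R+1}$, except with probability $O^*(\varepsilon)$.

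So there is an event $G_2\subset G$ with $\mathbf P(G_2^c)\preceq\varepsilon$ on which

$$U=\nabla[W]_\varepsilon\qquad\text{and}\qquad \big|[W]_\varepsilon-W\big|<w^2/4\qquad\text{on }B_{5R}. \tag{3.17}$$

*Step 2. Winding numbers.* Let $A\subset B_{4R}$ be nonempty, compact and convex, and let $A^s$ be its closed $s$-neighborhood. For $w\le s\le2w$, the boundary $\Gamma_s$ of $A^s$ is a convex $C^{1,1}$ curve of length $O^*(1)$. Denote its unit normal by $\nu$ and its unit tangent by $e$.

Let $\Psi$ be the smooth radial field with $\operatorname{div}\Psi=\rho_w$. It satisfies $|\Psi(y)|\le c/(w+|y|)$. Put

$$J_s=\int_{A^s}\rho_w(U)\det DU\,du=\oint_{\Gamma_s}\big\langle\operatorname{adj}(DU)\Psi(U),\nu\big\rangle .$$

On $G_2$, the field $U$ is the gradient of a convex function. So $\det DU\ge0$, and a regular value has at most one preimage. Hence $0\le J_s\le1$.

Suppose that $U(\Gamma_s)$ meets $B_w$. Then either $|U|\le2w$ at a fixed point of $\Gamma_s$, or $\oint_{\Gamma_s}|DU|1\{|U|\le2w\}\ge w$. By (F1) and (3.16), this has probability $O^*(w)$. Otherwise $J_s$ is the winding number of $U(\Gamma_s)$ about every point of $B_w$. In that case we claim that, on $G_2$,

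$$1\{\hat u\in A\}\le J_s\le1\{\hat u\in A^{3w}\}. \tag{3.18}$$

Let $\hat u\in A$. Minimize $[W]_\varepsilon(u)+|u-\hat u|^2/2$ over $|u-\hat u|\le w$. By (3.17), the minimizer $u'$ is an interior point, so $|U(u')|=|u'-\hat u|<w$. By monotonicity, $U(u)-U(u')$ is homotopic on $\Gamma_s$ to $u-u'$ through nonvanishing fields. Hence $J_s=1$.

Conversely, let $J_s\ne0$. Then $U(A^s)\supset B_w$. Let $z$ be at distance $w$ from $A^s$. Use the supporting plane of $[W]_\varepsilon$ at a point of $A^s$ where $U$ equals $z$ minus its projection on $A^s$. This gives $[W]_\varepsilon(z)\ge\min_{A^s}[W]_\varepsilon+w^2$. By (3.17), $W(z)>\min_{A^s}W$ for all such $z$. Convexity gives $\hat u\in A^{s+w}$, and (3.18) follows.

*Step 3. The event $G_2^c$.* We show that

$$\mathbf E|J_s|1_{G_2^c}\preceq\sqrt\varepsilon. \tag{3.19}$$

Let $\mu\ge0$ be the negative part of the least eigenvalue of the symmetric matrix $DU$. Since $DU+\mu I\ge0$,

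$$|\operatorname{adj}(DU)\nu|^2=|DUe|^2\le4|DU|\big(\langle DUe,e\rangle+2\mu\big).$$

By the Cauchy–Schwarz inequality, the square of the left side of (3.19) is at most

$$c\oint_{\Gamma_s}\mathbf E\frac{|DU|}{(w+|U|)^2}\ \cdot\ \mathbf E\,1_{G_2^c}\oint_{\Gamma_s}\big(\langle DUe,e\rangle+2\mu\big).$$

The first factor is $O^*(1)$, by (3.16) and a dyadic decomposition. In the second factor, $\oint\langle DUe,e\rangle=-\oint\langle U,de\rangle$ and $\oint|de|=2\pi$. So this term contributes $O^*(\varepsilon)$ by (F2).

It remains to treat $\mu$. For $x\ge-4$ we have $\exp(-x)\le1-x+c\min\{x^2,|x|\}$. Together with (3.15), this gives $\mathbf E\exp\{-\langle DUe',e'\rangle/\Lambda\}\le c$ for every unit vector $e'$. Using $N$ equally spaced directions, we obtain

$$\mu\le\mu_0+c|DU|/N,\qquad \mathbf E\exp(\mu_0/\Lambda)\le cN .$$

Hence $\mathbf E(\mu-2\Lambda\ell)_+\preceq N^{-1}$, and so $\mathbf E\mu1_{G_2^c}\preceq\varepsilon$. This proves (3.19).

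Average over $s\in[w,2w]$ with a fixed smooth density rescaled to this interval. Let $\phi$ be the average of the indicators $1_{A^s}$, so that $\mathcal I(U)$ is the average of the $J_s$. Then $\phi$ is $C^{1,1}$, with $\int|\nabla\phi|\preceq1$ and $\int|D^2\phi|\preceq1/w$. Steps 2 and 3 give

$$\mathbf P\{\hat u\in A\}-O^*(w)\le\mathbf E\,\mathcal I(U)\le\mathbf P\{\hat u\in A^{3w}\}+O^*(w). \tag{3.20}$$

*Step 4. The mean of $\mathcal I(U)$.* In the plane the adjugate is linear in the matrix. Therefore

$$\mathbf E\,\mathcal I(U)=-\int\big\langle\nabla\phi,\ N\mathbf E\operatorname{adj}(D\eta)\Psi_u(\eta)\big\rangle\,du,\qquad \Psi_u(y)=\mathbf E\,\Psi\Big(y+\sum_{n<N}\eta_n(u)\Big).$$

Let $\Psi^*(y)=\mathbf E\Psi(y+Z)$. Its derivatives of each fixed order are bounded. The modulus of $\hat\Psi$ is $|\hat\rho_w(\theta)|/|\theta|$, which is integrable in the plane. By (F1), (3.6) and (3.15), $\Psi_u(y)=\Psi^*(u+y)+O^*(\varepsilon)$ uniformly in $y$. The same holds for the first two derivatives in $y$.

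Put $\Upsilon(u)=N\mathbf E|\eta|^2|D\eta|$. Splitting according to whether $|D\eta|\le1$, we see from (3.15) that $N\mathbf E|\eta||D\eta|\preceq1+\Upsilon$. Taylor's formula now gives

$$N\mathbf E\operatorname{adj}(D\eta)\Psi_u(\eta)=\operatorname{adj}(Dm)\Psi^*(u)+N\mathbf E\operatorname{adj}(D\eta)D\Psi^*(u)\eta+O^*(\varepsilon+\Upsilon).$$

By (3.5), the first two terms on the right add up to $\Psi^*(u)$ plus a linear combination of first derivatives of $m-u$ and $H-\Sigma$. The coefficients are bounded and have bounded derivatives. After one integration by parts, this combination contributes $O^*(\varepsilon/w)$ to $\mathbf E\,\mathcal I(U)$.

To bound the contribution of $\Upsilon$, let $\mu_1$ be the negative part of the least eigenvalue of $D\eta$. By (3.15), $N\mathbf E\mu_1^3\preceq1$. Since $|D\eta|\le\operatorname{tr}D\eta+3\mu_1$,

$$|\eta|^2|D\eta|\le\operatorname{div}\big(|\eta|^2\eta\big)+5\mu_1|\eta|^2 .$$

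Multiply by the Lipschitz function $|\nabla\phi|$, integrate by parts, and use Hölder's inequality. We get

$$\int|\nabla\phi|\,\Upsilon\preceq\varepsilon\int|D^2\phi|+\varepsilon^{2/3}\int|\nabla\phi|\preceq w .$$

Finally, $-\int\langle\nabla\phi,\Psi^*\rangle=\mathbf E\phi(Z'-Z)$. By (F3), we conclude that $\mathbf E\,\mathcal I(U)=\Phi_\Sigma(A)+O^*(w)$.

Now let $C$ be any convex set. Apply the right inequality in (3.20) to $A=\{u\in B_{4R}:u+B_{4w}\subset\bar C\}$, if this set is nonempty. Since $\Phi_\Sigma(C\setminus A)\preceq w$, we obtain in all cases

$$\mathbf P\{\hat u\in C\}\ge\Phi_\Sigma(C)-O^*(w).$$

In particular, $\mathbf P\{\hat u\notin B_{4R}\}\preceq w$. The left inequality in (3.20), for $A=\bar C\cap B_{4R}$, then gives the opposite bound. This completes Part B and the proof of Theorem 1.2. ∎

## 4. Appendix

**Proof of Lemma 3.1.** Put $\mathcal Q=(\sum_n|Y_n|^2)^{1/2}$. We have $N|\mathbf EY|\le a$, so the Marcinkiewicz–Zygmund inequality gives $\mathbf E\mathcal Q\le ca$. Let $\mathcal Q'$ be defined like $\mathcal Q$ but without $Y_1$. By symmetry, independence and Jensen's inequality,

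$$ca\ge\mathbf E\mathcal Q=N\mathbf E\frac{|Y_1|^2}{\mathcal Q}\ge N\mathbf E\frac{|Y_1|^2}{|Y_1|+\mathcal Q'}\ge N\mathbf E\frac{|Y_1|^2}{|Y_1|+ca},$$

where $0/0=0$. The lemma follows. ∎

**Proof of Lemma 3.2.** Let $z=s'+ae$, where $e$ is a coordinate vector or its negative. On $G$, add the three subgradient inequalities along the cycle $s,s',z$. This gives, almost surely,

$$a\langle S(s')-S(s),e\rangle\le\langle S(z)-S(s),z-s\rangle .$$

The right side is nonnegative on $G$. By (3.4) and (F2), its expectation over $G$ is $O^*(a^2+a\varepsilon)=O^*(a^2)$. Summing the positive parts over $e$, and using (F2) on $G^c$, we get $\mathbf E|S(s)-S(s')|\preceq a$.

Apply Lemma 3.1 to $Y=\zeta(s)-\zeta(s')$. For some $a'\preceq a$,

$$N\mathbf E|Y|^21\{|Y|\le a'\}\preceq a^2,\qquad N\mathbf E|Y|1\{|Y|>a'\}\preceq a .$$

Interpolating the second bound with $N\mathbf E|Y|^q\le c\varepsilon^{q-2}$ gives

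$$N\mathbf E|Y|^2\preceq a^2+(a\varepsilon)^{(q-2)/(q-1)} .$$

The right side is at most $2e_a$ in both cases.

Next, $D[S]_a(u)=\int(S(s)-S(u))\otimes\nabla\rho_a(u-s)\,ds$, so $\mathbf E|D[S]_a|\preceq1$.

Finally, let $C(s,s')$ be the symmetric part of $N\mathbf E\zeta(s)\zeta(s')^\top$. By polarization and (3.4), $C(s,s')=\Sigma+O^*(e_a)$ for $|s-s'|\le2a$; here we used $\varepsilon\le e_a$. Moreover,

$$H_a(u)-\Sigma=\iint\rho_a(u-s)\rho_a(u-s')\big(C(s,s')-\Sigma\big)\,ds\,ds'.$$

This formula and its derivative in $u$ give the last two estimates. ∎

**Proof of Proposition 2.1.** In the variable $u=\sqrt N\,t$, the equation reads $u-O(\kappa u_1)\bar X=0$, where $\bar X$ is standard normal. The left side is strictly monotone when $\kappa|\bar X|<1$. This event has probability $1-\exp\{-1/(2\kappa^2)\}=1-N^{-1}$.

In polar coordinates, the map $u\mapsto\bar X=O(-\kappa u_1)u$ is

$$(a,\vartheta)\mapsto(a,\vartheta-\kappa a\cos\vartheta).$$

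It is a bijection of the disc $|u|<1/\kappa$. It preserves $|u|$ and has Jacobian $1+\kappa u_2$. On this disc, therefore, the root has density $\varphi(u_1)\varphi(u_2)(1+\kappa u_2)$. Integration over $u_2>0$ gives $\frac12+\kappa/\sqrt{2\pi}+o(\kappa)$, as claimed. ∎
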